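# The Minimax Rate for the Stein Cross-Moment Matrix in Semi-Supervised Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-response index model, the central subspace can be read off from the cross-moment matrix $M$ between the response and the score of the predictors. Suppose that the score is fitted by Tikhonov regularization with the curl-free inverse multiquadric kernel on $n$ predictors, of which $n_\ell\asymp n^\beta$ are labeled. Under a source condition of order $\omega\in(0,1]$, Tian (2026) stated the rate $n^{-\omega(2\beta-1)/(2\omega+2)}$ for $\beta>1/2$, which is at best $n^{-1/4}$, and inconsistency for $\beta\le1/2$. We show that the minimax rate is
$$n_\ell^{-1/2}+n^{-1/2}\log n$$
for every $\omega$ and every $n_\ell\le n$. The coupled kernel estimator attains it with one regularization parameter that depends on neither $\omega$ nor $\beta$. The original source condition holds for no density on $\mathbb R^p$, so we allow an affine offset and extend the condition to negative orders. A localized estimator attains the same rate on the whole extended range without knowing the offset.

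**Highlights**

- matching upper and lower bounds, including the logarithm, with no regularity of the link
- no threshold on the proportion of labeled data
- the known-score rate is attainable exactly when $n\gtrsim n_\ell\log^2 n_\ell$

## 1. Introduction

Sufficient dimension reduction (SDR) replaces a predictor $x\in\mathbb R^p$ by a few linear combinations that retain its information about a response $y\in\mathbb R^q$. We consider the model
$$y=F(B^\top x)+\epsilon,\qquad \epsilon\perp\!\!\!\perp x,\qquad E\epsilon=0,\tag{1}$$
where $B\in\mathbb R^{p\times r}$ has orthonormal columns spanning the central subspace (CS). Let $x$ have density $\rho$ and score $s=-\nabla\log\rho$. By Stein's identity, the columns of
$$M=E\{s(x)y^\top\}$$
lie in the CS. Earlier work on estimating $M$ falls into three groups.

The first group concerns Stein estimators of the CS. Tian, Wu and Feng (2025) treat a known score or Gaussian predictors. Tian (2026) treats an unknown score, fitted by the Tikhonov regularized estimator (TRE) on labeled and unlabeled data together. Theorem 2 of that paper, quoted in the abstract, is the result we improve. Its analysis controls the coupling by replacing one observation at a time, which gives no useful bound when $n_\ell\lesssim\sqrt n$.

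The second group concerns the score itself. For the TRE, Sriperumbudur et al. (2017) and Zhou et al. (2020) obtain $L^2$ rates up to $n^{-1/3}$. For Gaussian convolutions, Ghosh et al. (2025) and Yakovlev et al. (2025) obtain fast rates for score matching by bounding derivatives in terms of $L^2$ norms. The weighted Gagliardo–Nirenberg inequality in Lemma 3.2 of the latter paper is the closest precedent for our Lemma A2. Passing through the $L^2$ error of the score, however, charges $M$ for the whole effective dimension of the kernel.

The third group treats $M$ as an average derivative. Härdle and Stoker (1989) and Newey and Stoker (1993) establish root-$n$ estimation and efficiency for a differentiable regression function. Debiased methods (Chernozhukov et al., 2022; Singh, 2021) combine a Riesz representer, here the score, with a regression estimate. Their root-$n$ guarantees require the regression function to be estimable. The theorem of Tian (2026) imposes no quantitative regularity on the link, and we keep that generality.

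Our approach is to expand the cross-moment estimator directly. Its leading error, beyond that of the known-score estimator, is an average of a Stein operator applied to one regularized function. The standard deviation of that average is of order $n^{-1/2}\log n$ in every dimension, and we show that no estimator can do better.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Notation

We observe independent pairs $(x_i,y_i)$, $i\le n_\ell$, and further independent predictors $x_i$, $n_\ell<i\le n$. The symbols $P$, $P_\ell$ and $P_n$ denote the population mean, the mean over labeled pairs, and the mean over all predictors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the $L^2(P)$ norm. The standard Gaussian density is $\gamma$, and $e_i$ is the $i$th coordinate vector.

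### 2.2. The Model

We assume (1) with $F$ measurable, and put $m(x)=F(B^\top x)$. The density is $\rho=e^{-V}$ with $V\in C^2(\mathbb R^p)$, so $s=\nabla V$. Our benchmark is the known-score estimator $\widehat M^\circ=P_\ell(sy^\top)$.

### 2.3. Estimation of the CS

Given an estimator of $M$, we estimate $B$ by its $r$ leading left singular vectors. Both estimators below fit the score on all $n$ predictors, with no sample splitting.

#### 2.3.1. The Coupled TRE

Fix $c>0$ and let $k_{\rm I}(u)=(1+|u|^2/c^2)^{-1/2}$. Let $H$ be the reproducing kernel Hilbert space of $\mathcal K(x,x')=-\nabla^2k_{\rm I}(x-x')$. Define
$$Lf=P\{\mathcal K(\cdot,x)f(x)\},\qquad \kappa^2=\operatorname{tr}\mathcal K(x,x)=p/c^2 .$$
For a fixed affine vector field $s_0$, set
$$\hat f=\arg\min_{f\in H}\Big[P_n\{|s_0+f|^2-2\operatorname{div}f\}+\lambda\|f\|_H^2\Big],\qquad \widehat M=P_\ell\{(s_0+\hat f)y^\top\}.$$
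When $s_0=0$, this is the estimator of Tian (2026). The offset is the score of the base density in a kernel exponential family (Sriperumbudur et al., 2017).

#### 2.3.2. A Localized Estimator

Let $h=c/(2e^2\sqrt p)$. For $z\in h\mathbb Z^p$, put
$$Q_z=z+[-h,h]^p,\qquad w_z(x)=1_{Q_z}(x)\prod_{i=1}^p\cos^2\frac{\pi(x_i-z_i)}{2h}.$$
These weights are $C^1$ and sum to one. Let $\hat s_z$ minimize $P_n\{w_z|f|^2-2\operatorname{div}(w_zf)\}$ over polynomial vector fields of total degree less than $k$. Set $\hat s_z=0$ if there is no unique minimizer. Define
$$\widehat{\mathcal Z}=\{z:P_nw_z\ge n^{-3/4}\},\qquad \widetilde M=\sum_{z\in\widehat{\mathcal Z}}P_\ell(w_z\hat s_zy^\top).$$
Local score matching with quadratic log-density models was studied by Strähl et al. (2018). Here the windows stay fixed and the degree grows.

## 3. Theoretical Analysis

We first give a finite-sample bound for the coupled TRE and derive its rate. We then treat the localized estimator, state the lower bound, and pass to the CS.

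**Assumption 1 (Regularity).** For some $\Lambda>0$, we have $\sup_x\|\nabla s(x)\|_{\rm op}\le\Lambda$, $Pe^{|x|/\Lambda}\le2$ and $P|y|^4\le\Lambda^4$.

**Assumption 2 (Source condition of order $\omega\in(-1/2,1]$).** If $\omega>0$, then $s-s_0=L^\omega f_0$ with $\|f_0\|_H\le R$. If $\omega\le0$, then
$$A(t):=\inf_{f\in H}\{\|s-s_0-f\|_2^2+t\|f\|_H^2\}\le R^2t^{1+2\omega}\qquad(0<t\le1).$$

Let $\mathcal P_\omega$ be the class of laws satisfying (1) and both assumptions, for fixed $\Lambda,R,s_0$. Unless stated otherwise, constants $C$ may depend on these quantities and on $p,q,c,\omega$ and fixed tuning constants. Statements with $O_P$ refer to $n\to\infty$ and are uniform over $\mathcal P_\omega$ and $1\le n_\ell\le n$.

Tian (2026) assumes sub-Gaussian $x$ and $y$, and Assumption 2 with $s_0=0$ and $\omega>0$. This implies Assumption 1, because elements of $H$ have bounded derivatives. The next result explains why we enlarge that setting.

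**Proposition 1.**

(i) No density on $\mathbb R^p$ has $s\in H$.

(ii) Suppose that Assumption 1 holds and that $V$ extends holomorphically, with polynomial growth, to $\{|\operatorname{Im}z|<\vartheta\}$. Then Assumption 2 holds with $s_0=0$ for some $\omega\in(-1/2,0)$ and some $R$. If $\vartheta>c/2$, then $A(t)\le Ct\log^C(e/t)$, so it holds for every $\omega\in(-1/2,0)$.

Part (ii) covers Gaussian laws, finite Gaussian mixtures with a common covariance, and independent logistic coordinates. For $\omega>0$, the choice $s_0(x)=x$ gives a nontrivial class, as Theorem 4 shows.

**Theorem 1 (Finite-sample bound).** Suppose that Assumption 1 holds and $0<\lambda\le\kappa^2$. Let $f_*$ attain $A(\lambda)$, and put
$$b=\|s-s_0-f_*\|_2,\quad N=\operatorname{tr}\{L(L+\lambda)^{-1}\},\quad \Theta^2=\kappa^2/\lambda,\quad \sigma^2=P|y|^2,\quad K=\lceil\log(e\Theta^2)\rceil,$$
$$\Gamma^2=(K+1)\Lambda+\frac{e(2K+1)(p+2K)}{c^2},\qquad \eta=\frac{\Gamma\sqrt{N\vee1}+\Theta b}{\sqrt n}.$$
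With probability at least $1-\delta-4\Theta^2N/n$,
$$\|\widehat M-\widehat M^\circ\|_F\le\frac\sigma\delta\min\Big[b+3\eta,\ \sqrt p\Big(3b+\frac\Gamma{\sqrt n}+\frac{4\Theta\eta}{\sqrt{n_\ell}}\Big)\Big].$$

The first bound does not involve $n_\ell$. In the second, the effective dimension $N$ enters only through the last term.

**Theorem 2 (Rate of the coupled TRE).** Let $\lambda=(\log n)^{2p+3}/n$.

(i) If $0<\omega\le1$, then
$$\|\widehat M-\widehat M^\circ\|_F=O_P\Big(\frac{\log n}{\sqrt n}+\frac1{\sqrt{n_\ell\log n}}\Big),\qquad \|\widehat M-M\|_F=O_P\Big(\frac1{\sqrt{n_\ell}}+\frac{\log n}{\sqrt n}\Big).$$

(ii) If $-1/2<\omega\le0$, then $\|\widehat M-\widehat M^\circ\|_F=O_P\{A(\lambda)^{1/2}+n^{-1/2}\log^{p+1}n\}$. In particular, $\widehat M$ is consistent whenever $n_\ell\to\infty$.

**Remark 1.** For $n_\ell\asymp n^\beta$, part (i) gives $n^{-\beta/2}$ when $0<\beta<1$ and $n^{-1/2}\log n$ when $\beta=1$. The inconsistency for $\beta\le1/2$ in Tian (2026) was inferred from an upper bound that fails to vanish, and it does not persist once the hypotheses can be met. For example, take Gaussian predictors and the original estimator, with $s_0=0$. Proposition 1 and part (ii) give $\sqrt{n_\ell}(\widehat M-\widehat M^\circ)\to0$ in probability for every $\beta\in(0,1)$.

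**Remark 2 (Growing dimension).** For $\omega\ge1/2$ and $n\ge3$, take $\lambda=\kappa^2n^{-1/2}\log n$ in Theorem 1. Use $N\vee1\le\Theta^2$ and $b\le R\kappa^{2\omega-1}\lambda$, the latter from Appendix A.4. With probability at least $1-\delta-4/\log^2n$,
$$\|\widehat M-\widehat M^\circ\|_F\le\frac{C\sigma\sqrt p}{\delta}\big(\sqrt\Lambda+\kappa+R\kappa^{2\omega+1}\big)\Big(\frac1{\sqrt{n_\ell}}+\frac{\log n}{\sqrt n}\Big),$$
where $C$ is absolute. Thus the same rate holds with polynomial dependence on $p$.

The localized estimator gives the sharp rate at negative orders as well.

**Theorem 3 (Localized estimator).** Let $-1/2<\omega\le1$ and $k=\lceil a_0\log n\rceil$, where $a_0\ge1/\{1+2\min(\omega,0)\}$ is fixed.

(i) We have $\|\widetilde M-\widehat M^\circ\|_F=O_P(n^{-1/2}\log n+n^{-1/20}n_\ell^{-1/2})$. Hence $\|\widetilde M-M\|_F=O_P(n_\ell^{-1/2}+n^{-1/2}\log n)$.

(ii) For each fixed law in $\mathcal P_\omega$ with $m\in C^1$ and $P\|\nabla m^\top\|_F^4<\infty$,
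$$\widetilde M-M=(P_\ell-P)(sy^\top)+P_n(\nabla m^\top-sm^\top)+o_P(n_\ell^{-1/2}).$$

Here $\nabla m^\top$ has entries $\partial_im_j$. When $n_\ell=n$, part (ii) recovers the classical efficient influence function $\nabla m^\top-M+s\epsilon^\top$ (Newey and Stoker, 1993). The logarithm is therefore the cost of uniformity over links, and that cost cannot be avoided.

**Theorem 4 (Lower bound).** Let $1\le r\le\min(p,q)$. Take either $s_0(x)=x$ and $\omega\in(-1/2,1]$, or $s_0=0$ and $\omega\in(-1/2,0)$. Let $\Lambda$ and $R$ be sufficiently large. There is $c_0>0$ such that, for all large $n$ and all $1\le n_\ell\le n$,
$$\inf_{\check M}\sup_{P\in\mathcal P_\omega}\Pr\Big\{\|\check M-M\|_F\ge c_0\Big(\frac1{\sqrt{n_\ell}}+\frac{\log n}{\sqrt n}\Big)\Big\}\ge\frac14,$$
where the infimum is over all estimators. The bound remains true with Gaussian noise, entire links and $\sigma_r(M)\ge1/2$.

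Together, the bounds show that the rate $n_\ell^{-1/2}$ is uniformly attainable if and only if $n\gtrsim n_\ell\log^2n_\ell$.

**Corollary 1.** Suppose that the $r$th singular value $\sigma_r(M)$ is bounded away from zero. In the setting of Theorem 2(i) or Theorem 3(i), the resulting estimator $\widehat B$ satisfies
$$\min_{O^\top O=I_r}\|\widehat BO-B\|_F=O_P(n_\ell^{-1/2}+n^{-1/2}\log n).$$

## 4. Limitations and Future Work

The sharp bound for the TRE uses a positive source order and a known offset. Without these, we prove the sharp bound only for the localized estimator, whose constants may be exponential in $p$.

Theorem 4 concerns $M$. It does not show that the logarithm is necessary for the subspace alone. We also leave open whether the TRE itself admits the expansion in Theorem 3(ii).

## Appendix A. Proofs of Main Results

### A.1. Technical Lemmas

The four lemmas below are proved in Appendix A.8. Throughout, Assumption 1 is in force.

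Define the Stein operator $\mathcal Ag=\operatorname{div}g-s\cdot g$. For $C^1$ functions that have polynomial growth together with their derivatives, integration by parts gives
$$P(u\,\mathcal Ag)=-P(\nabla u\cdot g),\qquad P\mathcal Ag=0.\tag{2}$$
Boundary terms vanish by a cutoff argument, since $x$ has all moments. In particular $Ps=0$, so $|s(x)|\le\Lambda(|x|+P|x|)$. It follows that
$$E\|\widehat M^\circ-M\|_F^2\le P(|s|^2|y|^2)/n_\ell\le C/n_\ell.\tag{3}$$

Let $\xi=Z_0Z/c$, where $Z_0\sim N(0,1)$ and $Z\sim N(0,I_p)$ are independent. Let $\mu$ be the density of $\xi$.

**Lemma A1 (The kernel).**

(a) $H$ consists of the fields $\nabla u$ with $u(x)=\int e^{i\xi\cdot x}v(\xi)\mu(\xi)\,d\xi$ real and $v\in L^2(\mu)$. Moreover $\|\nabla u\|_H=\|v\|_{L^2(\mu)}$.

(b) $\mu$ is radially decreasing, and $\mu(\xi)\asymp|\xi|^{-p/2}e^{-c|\xi|}$ for $|\xi|\ge1$.

(c) Let $\mathsf T_zf$ be the Taylor polynomial of $f$ at $z$ of degree less than $k$. For any orthonormal family $(f_a)$ in $H$ and any $x\in Q_z$, we have $\sum_a|f_a(x)-\mathsf T_zf_a(x)|^2\le Ce^{-2k}$.

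(d) $\operatorname{tr}\{L(L+\lambda)^{-1}\}\le C\log^{2p}(e/\lambda)$ for $\lambda\le1$.

With $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$, parts (a) and (b) give
$$\|\nabla u\|_H^2=(2\pi)^{-2p}\int|\hat u|^2/\mu,\qquad 1/\mu(\xi)\le C(1+|\xi|)^{p/2}e^{c|\xi|}.\tag{4}$$

**Lemma A2 (The Stein operator on $H$).** Let $\lambda$ and $\Gamma$ be as in Theorem 1. Suppose that $(f_a)\subset H$ satisfies $\sum_a\langle f_a,g\rangle_H^2\le\|g\|_H^2/\lambda$ for all $g\in H$. Then
$$\sum_a\|\mathcal Af_a\|_2^2\le\Gamma^2\Big(1\vee\sum_a\|f_a\|_2^2\Big).$$

The next lemma treats two cases together. In the *global* case, $\mathcal G=H$, $w=1$ and $\lambda>0$. In the *local* case, $\mathcal G$ is the space of polynomial fields of degree less than $k$, $w=w_z$, $s_0=0$, and all terms containing $\lambda$ are omitted.

Equip $\mathcal G$ with the inner product
$$\langle f,g\rangle_*=P(wf\cdot g)+\lambda\langle f,g\rangle_H,$$
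and let $(\phi_a)$ be an orthonormal basis. Put $\Phi=w\sum_a|\phi_a|^2$ and $N=P\Phi$. Let $\Theta$ and $\Gamma$ be constants such that
$$\Phi\le\Theta^2,\qquad \|\mathcal A(wf)\|_2\le\Gamma\|f\|_*\ \ (f\in\mathcal G),\qquad \sum_a\|\mathcal A(w\phi_a)\|_2^2\le\Gamma^2(N\vee1).\tag{5}$$
Let $f_*$ minimize $P(w|s-s_0-f|^2)+\lambda\|f\|_H^2$ over $\mathcal G$, and define
$$r_*=s-s_0-f_*,\quad b^2=P(w|r_*|^2),\quad\sigma^2=P(w|y|^2),\quad\eta=(\Gamma\sqrt{N\vee1}+\Theta b)/\sqrt n.$$
Define $g_{ij}\in\mathcal G$ by $\langle f,g_{ij}\rangle_*=P(wf_iy_j)$ for all $f\in\mathcal G$. Let $G$ be the matrix-valued function with entries $\mathcal A(wg_{ij})$. Finally, let $\hat s=s_0+\hat f$, where $\hat f$ minimizes $P_n\{w|s_0+f|^2-2\operatorname{div}(wf)\}+\lambda\|f\|_H^2$.

**Lemma A3 (Expansion under coupling).** We have $PG=0$ and $\|G\|_2\le\sqrt p\,\sigma\Gamma$. There is an event $\mathcal E$, with $\Pr(\mathcal E^c)\le4\Theta^2N/n$, on which $\hat f$ exists and is unique. The matrix $X=P_\ell\{w(\hat s-s)y^\top\}$ satisfies
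$$E(1_{\mathcal E}\|X\|_F)\le\sigma(b+3\eta),\qquad E(1_{\mathcal E}\|X-P_nG\|_F)\le\sqrt p\,\sigma\Big(3b+\frac{4\Theta\eta}{\sqrt{n_\ell}}\Big).$$

In the local case we attach a subscript $z$ to these quantities. We also put
$$\pi_z=Pw_z,\qquad o_z=\frac{\sup_{Q_z}\rho}{\inf_{Q_z}\rho}+\sup_{Q_z}|s|.$$

**Lemma A4 (The local problems).**

(a) We have $\pi_z\le Ce^{-|z|/\Lambda}$ and $P(Q_z)\le Co_z\pi_z$. For every $\theta>0$, $o_z\le C_\theta\pi_z^{-\theta}$.

(b) We have $N_z\le pk^p$, and (5) holds with $\Theta_z^2=Ck^{6p}o_z/\pi_z$ and $\Gamma_z=Cko_z^{3/2}$.

(c) Let $m$ be as in Theorem 3(ii), and put $G_z^\circ=\nabla(w_zm^\top)-w_zsm^\top$. For each $z$, $\|G_z-G_z^\circ\|_2\to0$ as $k\to\infty$. Moreover $\|G_z-G_z^\circ\|_2+\|G_z^\circ\|_2\le C_mo_z^{9/4}\pi_z^{1/4}$, with $C_m$ independent of $z$ and $k$.

### A.2. Proof of Proposition 1

(i) If $s\in H$, Lemma A1(a) gives $s=\nabla u$ with $|u|\le\|s\|_H$. Then $V$ is bounded, so $e^{-V}$ is not integrable.

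(ii) Let $\chi=1_{[-2T,2T]^p}*\gamma$ and $u=V\chi$, with $T\ge1$. On $[-T,T]^p$ we have $|1-\chi|+|\nabla\chi|\le Ce^{-T^2/2}$. Everywhere, $|s-\nabla u|\le C(1+|x|)^2$. Taking $T=C\log(e/t)$ therefore gives $\|s-\nabla u\|_2^2\le Ct$.

The function $\chi$ is entire, and $|\chi(x+ix')|\le e^{|x'|^2/2}\chi(x)$. Fix $\vartheta'<\vartheta$. Shifting the contour by $-i\vartheta'\xi/|\xi|$ gives
$$|\hat u(\xi)|\le CT^Ce^{-\vartheta'|\xi|}.$$
If $\vartheta'>c/2$, then (4) gives $\|\nabla u\|_H^2\le CT^C$. This proves the last assertion.

In general, let $u_J$ have Fourier transform $\hat u1_{\{|\xi|\le J\}}$. Then
$$\sup|\nabla u-\nabla u_J|^2\le CT^Ce^{-\vartheta'J},\qquad\|\nabla u_J\|_H^2\le CT^Ce^{2cJ}.$$
With $J=\log(1/t)/(\vartheta'+2c)$, we get $A(t)\le CT^Ct^{\vartheta'/(\vartheta'+2c)}$. ∎

### A.3. Proof of Theorem 1

In the global case, $\langle f,g\rangle_*=\langle(L+\lambda)f,g\rangle_H$. We may take $(\phi_a)$ to be the image of an orthonormal basis of $H$ under $(L+\lambda)^{-1/2}$. Then
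$$\sum_a\langle\phi_a,g\rangle_H^2\le\|g\|_H^2/\lambda,\qquad\Phi\le\kappa^2/\lambda,\qquad P\Phi=\operatorname{tr}\{L(L+\lambda)^{-1}\}.$$
Apply Lemma A2 to this basis, and also to a single $f$ with $\|f\|_*=1$. This verifies (5).

Here $X=\widehat M-\widehat M^\circ$, and $E\|P_nG\|_F\le\sqrt p\,\sigma\Gamma/\sqrt n$. The result follows from Lemma A3 and Markov's inequality. ∎

### A.4. Proof of Theorem 2

For the chosen $\lambda$, we have $\Gamma\le C\log n$ and $\Theta^2=\kappa^2n/\log^{2p+3}n$. Lemma A1(d) gives $N\le C\log^{2p}n$. Hence $\Theta^2N/n\to0$.

If $\omega>0$, then $r_*=\lambda(L+\lambda)^{-1}L^\omega f_0$. Since $\|f\|_2=\|L^{1/2}f\|_H$ and $\|L\|\le\kappa^2$,
$$b\le R\sup_{0\le t\le\kappa^2}\frac{\lambda t^{1/2+\omega}}{t+\lambda}\le\begin{cases}R\lambda^{1/2+\omega},&\omega\le1/2,\\ R\kappa^{2\omega-1}\lambda,&\omega\ge1/2.\end{cases}$$
Thus $b=o(n^{-1/2})$, $\eta\le Cn^{-1/2}\log^{p+1}n$ and $\Theta\eta\le C(\log n)^{-1/2}$. The second bound of Theorem 1 and (3) prove (i).

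For (ii), use the first bound of Theorem 1, with $b^2\le A(\lambda)$ and $\Theta\le C\sqrt n$. ∎

### A.5. Proof of Theorem 3

*Approximation.* If $\omega\le0$, apply Assumption 2 with $t=n^{-2/(1+2\omega)}$. This gives $f\in H$ with
$$\|s-s_0-f\|_2\le R/n,\qquad\|f\|_H\le Rn^{1/(1+2\omega)-1}.$$
If $\omega>0$, take $f=s-s_0$. For $k\ge2$, the field $s_0+\mathsf T_zf$ is an admissible polynomial. In both cases, Lemma A1(c) gives $b_z\le C/n$ for all $z$.

*Selection of cubes.* Define
$$\mathcal Z_-=\{z:\pi_z\ge2n^{-3/4}\},\qquad\mathcal Z_+=\{z:\pi_z\ge n^{-7/8}\}.$$
By Lemma A4(a), $\mathcal Z_+$ has at most $C\log^pn$ elements, and $o_z=n^{o(1)}$ uniformly on it. Also $\sum_z\pi_z^\theta\le C_\theta$ for every $\theta>0$.

Markov's and Chebyshev's inequalities give
$$\Pr(\widehat{\mathcal Z}\not\subset\mathcal Z_+)\le n^{3/4}\sum_{z\notin\mathcal Z_+}\pi_z\le n^{-1/8+o(1)},\qquad \Pr(\mathcal Z_-\not\subset\widehat{\mathcal Z})\le\sum_{z\in\mathcal Z_-}\frac4{n\pi_z}\le n^{-1/4+o(1)}.$$
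For $z\in\mathcal Z_+$, Lemma A4(b) gives
$$\Theta_z^2N_z/n\le n^{-1/8+o(1)},\qquad\Theta_z\eta_z\le n^{-1/16+o(1)}.$$
So, with probability tending to one, $\mathcal Z_-\subset\widehat{\mathcal Z}\subset\mathcal Z_+$ and all the events $\mathcal E_z$, $z\in\mathcal Z_+$, occur.

*Expansion.* Since the weights sum to one,
$$\widetilde M-\widehat M^\circ=\sum_{z\in\widehat{\mathcal Z}}X_z-\sum_{z\notin\widehat{\mathcal Z}}P_\ell(w_zsy^\top).$$
On the event above, the norm of the last sum is at most $\sum_{z\notin\mathcal Z_-}P_\ell(w_z|s||y|)$. By Hölder's inequality, this has mean at most
$$\Lambda\sum_{z\notin\mathcal Z_-}o_z\pi_z^{3/4}\le n^{-9/16+o(1)}.$$
Summing the second bound of Lemma A3 over $\mathcal Z_+$ now gives
$$\widetilde M-\widehat M^\circ=\sum_{z\in\widehat{\mathcal Z}}P_nG_z+O_P(n^{-1/20}n_\ell^{-1/2}).\tag{6}$$
Since $\sigma_z\le\Lambda\pi_z^{1/4}$,
$$E\sum_z\|P_nG_z\|_F\le\frac{Ck}{\sqrt n}\sum_zo_z^{3/2}\pi_z^{1/4}\le\frac{C\log n}{\sqrt n}.$$
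Together with (3), this proves (i).

For (ii), note that $PG_z^\circ=0$ and $\sum_zG_z^\circ=\nabla m^\top-sm^\top$. Lemma A4(a,c) and dominated convergence give
$$\sum_z\|G_z-G_z^\circ\|_2+\sum_{z\notin\mathcal Z_-}\|G_z^\circ\|_2\to0.$$
Hence the sum in (6) equals $P_n(\nabla m^\top-sm^\top)+o_P(n^{-1/2})$. ∎

### A.6. Proof of Theorem 4

We use Le Cam's two-point bound. Suppose two laws for the data have Kullback–Leibler divergence at most $1/2$, and their parameters are at distance $d$. Then every estimator errs by at least $d/2$, with probability at least $1/4$, under one of the two laws.

It suffices to obtain the two terms of the rate separately. Take $B=(e_1,\dots,e_r)$ and $\epsilon\sim N(0,I_q)$.

*The labeled term.* Let $x\sim\gamma$ and $F(z)=(\theta z_1,z_2,\dots,z_r,0,\dots,0)$, with $\theta\in\{1,1+n_\ell^{-1/2}\}$. The divergence is $1/2$, and $M_{11}=\theta$. Both laws belong to $\mathcal P_\omega$; when $s_0=0$, this follows from Proposition 1.

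*A perturbation satisfying the source condition.* Put
$$\nu=\frac{\log n}{8c},\qquad\psi(x)=e^{-|x|^2/2}\cos(\nu x_1),\qquad\alpha=\nu^2\mu(\nu e_1),\qquad\tau=\frac{\epsilon_0}{\alpha\sqrt n},$$
where $\epsilon_0$ is a small constant. Lemma A1(b) gives $\alpha=n^{-1/8+o(1)}$ and $\tau=n^{-3/8+o(1)}$. By (4), $\|\nabla\psi\|_H\le Ce^{c\nu}=Cn^{1/8}$. Thus $f_0=\tau\nabla\psi$ satisfies $\|f_0\|_H\to0$.

The operator $L$ depends on the density, so we construct the perturbation as a fixed point. For bounded continuous $U$, let $\rho_U$ be the density proportional to $\gamma e^{-U}$, and set
$$\mathcal T(U)(x)=-\int\nabla k_{\rm I}(x-x')\cdot f_0(x')\rho_U(x')\,dx'.$$
On the ball $\|U\|_\infty\le1$,
$$\|\mathcal T(U)\|_\infty\le C\tau\nu,\qquad\|\mathcal T(U)-\mathcal T(U')\|_\infty\le C\tau\nu\|U-U'\|_\infty.$$
For large $n$ there is therefore a fixed point $U$. Writing $\mathcal T(0)=\tau U_1$, we have
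$$\|U-\tau U_1\|_\infty\le C\tau^2\nu^2=o(n^{-1/2}).\tag{7}$$

Differentiating $U=\mathcal T(U)$ shows that $\rho_U$ has score $x+\nabla U=x+Lf_0$, where $L$ is the operator of $\rho_U$ itself. Since $Lf_0=L^\omega(L^{1-\omega}f_0)$, Assumption 2 holds for $s_0(x)=x$ and every $\omega\in(0,1]$. It also holds for $\omega\le0$, because $A(t)\le t\|\nabla U\|_H^2$.

For large $n$, we have $\rho_U\le2\gamma$ and $\|\nabla U\|_H\to0$. When $s_0=0$, this gives
$$A_{\rho_U}(t)\le2A_\gamma(t)+2t\|\nabla U\|_H^2,$$
so Proposition 1 verifies Assumption 2. The conditions on $x$ in Assumption 1 follow from the same two facts.

*Size of the perturbation.* We have $U_1=-k_{\rm I}*\operatorname{div}(\gamma\nabla\psi)$. With $g=e^{-|x|^2+i\nu x_1}$,
$$\gamma\nabla\psi=\tfrac12(2\pi)^{-p/2}\operatorname{Re}(\nabla g+i\nu e_1g).$$
Taking Fourier transforms gives
$$U_1(x)=2^{-p/2-1}\int\cos(\xi\cdot x)\Psi(\xi)\,d\xi,\qquad\Psi(\xi)=(|\xi|^2+\nu\xi_1)e^{-|\xi-\nu e_1|^2/4}\mu(\xi).$$
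Lemma A1(b) and $\int\mu=1$ yield three estimates:

- On $|\xi-\nu e_1|\le\nu/2$, we have $0<\Psi\le C\alpha\exp(c|\xi-\nu e_1|-|\xi-\nu e_1|^2/4)$.
- On $|\xi-\nu e_1|\le1$, we have $\Psi\ge\alpha/C$.
- The integral of $|\Psi|$ over $|\xi-\nu e_1|>\nu/2$ is at most $C\nu^2e^{-\nu^2/32}=o(\alpha)$.

We also have
$$\int\cos(\xi\cdot x)\cos(\nu x_1)\gamma(x)\,dx=\tfrac12\big(e^{-|\xi-\nu e_1|^2/2}+e^{-|\xi+\nu e_1|^2/2}\big).$$
Hence $\|U_1\|_\infty\le C\alpha$ and $\int U_1\cos(\nu x_1)\gamma\ge\alpha/C$. By (7), for large $n$,
$$\|U\|_\infty\le\frac{C\epsilon_0}{\sqrt n},\qquad\int U\cos(\nu x_1)\gamma\ge\frac{\epsilon_0}{C\sqrt n},\tag{8}$$
with $C$ independent of $\epsilon_0$.

*The logarithmic term.* Compare the densities $\gamma$ and $\rho_U$, using the same link
$$F(z)=(z_1+\sin(\nu z_1),z_2,\dots,z_r,0,\dots,0).$$
The fourth moment of $y$ is bounded uniformly in $n$. By (8),
$$\rho_U/\gamma=1-U+\textstyle\int U\gamma+O(1/n)$$
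uniformly in $x$. The conditional law of $y$ is unchanged. The total divergence is therefore at most $n\chi^2(\rho_U,\gamma)\le C\epsilon_0^2\le1/2$, for $\epsilon_0$ small and $n$ large.

By (2), $M=P\nabla m^\top$. This matrix is diagonal, with $M_{11}=1+\nu P\cos(\nu x_1)$ and $M_{jj}=1$ for $2\le j\le r$. Since $\int\cos(\nu x_1)\gamma=e^{-\nu^2/2}$, (8) shows that the two values of $M_{11}$ differ by at least $\epsilon_0\nu/(C\sqrt n)$. Both values tend to one. ∎

### A.7. Proof of Corollary 1

If $B^\top v=0$, then $m$ is constant along lines parallel to $v$. Fubini's theorem gives $v^\top M=-\int(\partial_v\rho)m^\top=0$. Thus $M$ has the same column space as $B$.

Theorem 2 of Yu et al. (2015) bounds the Procrustes distance between two leading eigenspaces by $2^{3/2}$ times the Frobenius norm of the perturbation, divided by the population eigengap. Apply it to $\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$, as in Tian (2026). For any estimator $\check M$, this gives
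$$\min_O\|\widehat BO-B\|_F\le4\sqrt2\,\|\check M-M\|_F/\sigma_r(M).$$
The claim follows from Theorems 2 and 3. ∎

### A.8. Proofs of Lemmas in the Appendix

**Proof of Lemma A1.** (a) We have $Ee^{i\xi\cdot u}=Ee^{-Z_0^2|u|^2/(2c^2)}=k_{\rm I}(u)$. Hence $\mathcal K(x,x')=E\{\xi\xi^\top e^{i\xi\cdot(x-x')}\}$. This feature representation gives (a), since the map $v\mapsto\nabla u$ is injective.

(b) Conditioning on $Z_0$ gives
$$\mu(\xi)=C\int_0^\infty t^{-p}e^{-t^2/2-c^2|\xi|^2/(2t^2)}dt=C'|\xi|^{(1-p)/2}\mathsf K_{(p-1)/2}(c|\xi|),$$
where $\mathsf K$ is the modified Bessel function. Now use $\mathsf K_{(p-1)/2}(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$ as $t\to\infty$.

(c) Put $u=x-z$. The Taylor remainder of $e^{it}$ is at most $|t|^k/k!$ in modulus. By (a), Bessel's inequality and Cauchy–Schwarz, the sum is at most
$$\frac{E(|\xi|^2|\xi\cdot u|^{2k})}{(k!)^2}\le C\Big(\frac{|u|}c\Big)^{2k}\frac{(4k-1)!!}{(k!)^2}\le C\Big(\frac{2e|u|}c\Big)^{2k}\le Ce^{-2k}.$$
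Here we used $(4k-1)!!\le(2k)^{2k}$ and $k!\ge(k/e)^k$.

(d) Let $H_0$ consist of the fields with $\mathsf T_zf=0$ at all grid points satisfying $|z|\le T+\sqrt p\,h$. For $T\ge1$, its codimension is at most $C(Tk)^p$.

Compute the trace in a basis adapted to $H_0\oplus H_0^\perp$. Bound $L(L+\lambda)^{-1}$ by $L/\lambda$ for basis vectors in $H_0$, and by the identity for the others. By (c), the trace is at most
$$C(Tk)^p+\lambda^{-1}\{Ce^{-2k}+\kappa^2\Pr(|x|>T)\}.$$
Take $T$ and $k$ to be sufficiently large multiples of $\log(e/\lambda)$. ∎

**Proof of Lemma A2.** By monotone convergence, we may assume that the family is finite. Let $g$ be a smooth field that is bounded together with its derivatives. We have $\partial_i\mathcal Ag=\mathcal A\partial_ig-(\partial_is)\cdot g$. Two applications of (2) give the Bochner identity
$$\|\mathcal Ag\|_2^2=P[\operatorname{tr}\{(\nabla g)^2\}+g^\top(\nabla s)g]\le\|\nabla g\|_2^2+\Lambda\|g\|_2^2.\tag{9}$$

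Put $S_j=\sum_a\|\nabla^jf_a\|_2^2$, summing over all ordered partial derivatives and all coordinates. For each scalar entry $u$ of $\nabla^jf_a$, (2) gives $\|\nabla u\|_2^2=-P(u\,\mathcal A\nabla u)$. Summing, and using Cauchy–Schwarz and (9), we obtain
$$S_{j+1}^2\le S_j(S_{j+2}+\Lambda S_{j+1}).\tag{10}$$
Replace $S_0$ by $1\vee S_0$, which preserves (10). Lemma A1(a) and the hypothesis on the family give
$$S_K\le\lambda^{-1}E|\xi|^{2K+2}\le\Theta^2\{(2K+1)(p+2K)/c^2\}^K.\tag{11}$$

Let $t_j=S_{j+1}/S_j$, and suppose that $t_0>K\Lambda$. By (10) and induction, $t_j\ge t_0-j\Lambda>0$ for $j<K$. Thus $S_K\ge(t_0-K\Lambda)^K$. Since $\Theta^{2/K}\le e$, (11) yields
$$t_0\le K\Lambda+e(2K+1)(p+2K)/c^2.$$
This bound also holds if $t_0\le K\Lambda$. Finally, (9) gives $\sum_a\|\mathcal Af_a\|_2^2\le(t_0+\Lambda)S_0\le\Gamma^2S_0$. ∎

**Proof of Lemma A3.** Cauchy–Schwarz gives $\|g_{ij}\|_*^2\le P(wy_j^2)$, so $\sum_{ij}\|g_{ij}\|_*^2\le p\sigma^2$. The claims about $G$ follow from (2) and (5).

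Define
$$\Delta(f,g)=(P_n-P)(wf\cdot g),\qquad\Xi(g)=P_n\mathcal A(wg)+(P_n-P)(wr_*\cdot g).$$
Summing variances over the basis gives
$$E\|\Delta\|_{\rm HS}^2\le P\Phi^2/n\le\Theta^2N/n,\qquad(E\|\Xi\|_*^2)^{1/2}\le\eta.$$
Let $\mathcal E=\{\|\Delta\|_{\rm op}\le1/2\}$. Markov's inequality gives the stated bound on $\Pr(\mathcal E^c)$.

On $\mathcal E$, the empirical criterion is coercive and strictly convex. Put $d=\hat f-f_*$. The population normal equation is $P(wr_*\cdot g)=\lambda\langle f_*,g\rangle_H$. Combining it with the empirical normal equation gives
$$\langle d,g\rangle_*+\Delta(d,g)=\Xi(g)\qquad(g\in\mathcal G).\tag{12}$$
Hence $\|d\|_*\le2\|\Xi\|_*$ on $\mathcal E$. Note also that $\hat s-s=d-r_*$.

Both $\mathcal E$ and $\hat s$ are symmetric in $x_1,\dots,x_n$. By exchangeability,
$$E\{1_{\mathcal E}P_\ell(w|\hat s-s|^2)\}=E\{1_{\mathcal E}P_n(w|d-r_*|^2)\}\le(3\eta+b)^2,$$
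where we used $P_n(w|d|^2)\le\frac32\|d\|_*^2$ on $\mathcal E$. Cauchy–Schwarz now proves the first bound.

For the second bound, take $g=g_{ij}$ in (12). Since $\langle d,g_{ij}\rangle_*=P(wd_iy_j)$,
$$X-P_nG=-P_\ell(wr_*y^\top)+\big[(P_n-P)(wr_*\cdot g_{ij})\big]_{ij}+(P_\ell-P)(wdy^\top)-\big[\Delta(d,g_{ij})\big]_{ij}.$$
The first two terms have expected norms at most $\sigma b$ and $2\sqrt p\,\sigma b$.

Expand $d$ in the basis $(\phi_a)$. The last two terms have norms at most $\|d\|_*Y_1$ and $\|d\|_*Y_2$, where
$$Y_1^2=\sum_a\|(P_\ell-P)(w\phi_ay^\top)\|_F^2,\qquad Y_2^2=\sum_{a,i,j}\Delta(\phi_a,g_{ij})^2.$$
From $\Phi\le\Theta^2$ we get $EY_1^2\le\Theta^2\sigma^2/n_\ell$ and $EY_2^2\le\Theta^2p\sigma^2/n$. Finally,
$$E(1_{\mathcal E}\|d\|_*Y_l)\le2\eta(EY_l^2)^{1/2}\qquad(l=1,2).$$
This step requires no independence between $d$ and the labeled data. Adding the four bounds completes the proof. ∎

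**Proof of Lemma A4.** (a) The tail condition gives the bound on $\pi_z$. The bound on $P(Q_z)$ follows from $\int w_z=h^p$.

For the remaining claim, use $V(x+u)\le V(x)+s(x)\cdot u+\Lambda|u|^2/2$. Integrating over $u$ gives
$$1\ge\rho(x)(2\pi/\Lambda)^{p/2}e^{|s(x)|^2/(2\Lambda)}.$$
Let $x^*$ maximize $\rho$ on $Q_z$. Then $\pi_z\le Ce^{-|s(x^*)|^2/(2\Lambda)}$. The Lipschitz property of $s$ gives $o_z\le Ce^{C|s(x^*)|}$. Together these imply $o_z\le C_\theta\pi_z^{-\theta}$.

(b) Work in the coordinates $t=(x-z)/h\in[-1,1]^p$. Put
$$W=\prod_i(1-t_i^2)^2,\qquad\|u\|_W^2=\int Wu^2\,dt,\qquad\mathcal D(u)=\sum_i\int(1-t_i^2)W(\partial_{t_i}u)^2\,dt.$$
We have $w_z\asymp W$, $|\nabla w_z|^2\le CW$ and $w_z^2\le C(1-t_i^2)W$. With $\bar\rho=\sup_{Q_z}\rho$, every $u\in C^1(Q_z)$ therefore satisfies
$$\|\mathcal A(w_zue_i)\|_2\le Co_z\bar\rho^{1/2}\{\mathcal D(u)^{1/2}+\|u\|_W\}.\tag{13}$$

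Let $J_{\mathbf j}$, $\mathbf j=(j_1,\dots,j_p)$, be the tensor products of the orthonormal Jacobi polynomials with parameters $(2,2)$. We use two standard facts (Szegő, 1975, Chapter IV and Theorem 7.32.1):

- The $J_{\mathbf j}$ are eigenfunctions of the form $\mathcal D$ in $L^2(W)$, with eigenvalues $\sum_ij_i(j_i+5)$.
- They satisfy $\sup|J_{\mathbf j}|\le C\prod_i(j_i+1)^{5/2}$.

Consequently, polynomials of degree less than $k$ satisfy
$$\mathcal D(u)\le Ck^2\|u\|_W^2,\qquad\sup u^2\le Ck^{6p}\|u\|_W^2.\tag{14}$$
Now use $\|u\|_W^2\le CP(w_zu^2)/\inf_{Q_z}\rho$ and $\inf_{Q_z}\rho\ge\pi_z/(Co_z)$. Together with (13) and (14), these give the stated $\Gamma_z$ and $\Theta_z$. Finally, $N_z=\dim\mathcal G\le pk^p$, and the last condition in (5) follows from the second.

(c) Fix $j$ and write $u=m_j$. Let $\tilde u$ and $\bar u$ be its projections onto polynomials of degree less than $k$, in $L^2(w_z\rho)$ and $L^2(W)$ respectively. Then $g_{ij}=\tilde ue_i$.

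By the eigenfunction property, $\bar u$ also minimizes $\mathcal D(u-\cdot)$ over these polynomials. Since polynomials are dense in $C^1(Q_z)$, the number $\delta_k=\mathcal D(u-\bar u)^{1/2}$ tends to zero. It is also at most $\mathcal D(u)^{1/2}$.

The omitted eigenvalues are at least $k^2/p$, so Bessel's inequality gives $\|u-\bar u\|_W\le\sqrt p\,\delta_k/k$. The difference $\tilde u-\bar u$ is the $L^2(w_z\rho)$ projection of $u-\bar u$. Therefore
$$\|\tilde u-\bar u\|_W\le Co_z^{1/2}\delta_k/k.$$
By (13) and (14),
$$\|\mathcal A\{w_z(\tilde u-u)e_i\}\|_2\le Co_z^{3/2}\bar\rho^{1/2}\delta_k\to0.$$

For the uniform bound, Cauchy–Schwarz gives
$$\bar\rho\{\mathcal D(u)+\|u\|_W^2\}\le Co_zP\{1_{Q_z}(|\nabla u|^2+u^2)\}\le C_mo_zP(Q_z)^{1/2}.$$
Combining this with the previous display, (13) and part (a) proves the claim. ∎
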